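# Hardness of Clique Relaxations: The Maximum k-plex Problem under a Subexponential-Time Hypothesis

Claude

*Autonomous unpublished manuscript*

## Abstract

Balasundaram, Butenko and Hicks proved that the k-plex problem is NP-complete for every fixed k. This paper studies how well it can be approximated, assuming that for some δ > 0 the satisfiability of 3-CNF formulas on s variables cannot be decided in randomized time $O(2^{s^\delta})$. Under this assumption we show that, for every fixed k ≥ 1, no polynomial-time algorithm approximates the maximum k-plex of an n-vertex graph within
$$n\big/2^{\sqrt{\log n}\,(\log\log n)^{O(1)}}.$$
To our knowledge, the strongest published bound, even for cliques, is the factor $n/2^{(\log n)^{3/4+\epsilon}}$ of Khot and Ponnuswami, proved under a weaker assumption. Our hard instances can be partitioned into few cliques, so the bound also holds for k-plex partitioning and graph coloring.

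**Keywords.** maximum k-plex problem; maximum clique problem; graph coloring; hardness of approximation; probabilistically checkable proofs

## 1 Introduction

### 1.1 Cohesive Subgroups and k-plexes

Clusters in networks built from data usually miss some edges. Seidman and Foster [1978] therefore proposed the *k-plex*, a vertex set in which each member is nonadjacent to at most k − 1 others. Balasundaram, Butenko and Hicks [2011] began the systematic study of finding a largest k-plex. Their Theorem 2 states that the decision problem is NP-complete for each fixed k. It leaves open how close to the optimum an efficient algorithm can come.

### 1.2 Hardness of Cliques and Their Relaxations

For fixed k, the largest k-plex and the largest clique differ in size by a factor of at most k. The known limits on approximating k-plexes thus come from work on cliques, beginning with Feige et al. [1996].

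Håstad [1999] ruled out the ratio $n^{1-\epsilon}$ unless NP = ZPP, and Zuckerman [2007] weakened the assumption to P ≠ NP. Ratios of the form $n^{1-o(1)}$ were obtained under stronger assumptions by Engebretsen and Holmerin [2003] and Khot [2001]. Khot and Ponnuswami [2006] reached $n/2^{(\log n)^{3/4+\epsilon}}$, assuming that NP has no randomized quasi-polynomial algorithms. For comparison, Feige [1997] showed that the Lovász theta function can err by a factor $n/2^{O(\sqrt{\log n})}$. In a different parameter range, a recent preprint proves that it is NP-hard to find an independent set of any constant density in a 3-colorable graph [OpenAI, 2026].

## 2 Background

Let $G=(V,E)$ be a simple graph on n vertices. We write log for the binary logarithm.

**Definition 1** *A set $S\subseteq V$ is a k-plex if $G[S]$ has minimum degree at least $|S|-k$. The largest size of a k-plex is $\omega_k(G)$, and $\omega(G)=\omega_1(G)$.*

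The complement of the graph induced by a k-plex has maximum degree at most k − 1, so it is k-colorable. Hence
$$\omega(G)\le\omega_k(G)\le k\,\omega(G).\tag{1}$$
Any k vertices form a k-plex, so the ratio n/k is trivial to achieve. We use the following hypothesis.

**(H)** *For some δ > 0, no bounded-error randomized algorithm decides 3SAT on s variables in time $O(2^{s^\delta})$.*

Hypothesis (H) follows from the randomized Exponential Time Hypothesis. It implies both P ≠ NP and the assumption of Khot and Ponnuswami.

**Our contributions.** Under (H), we prove a hardness factor that has the form of Feige's gap, up to a power of log log n in the exponent. It is one end of a trade-off between the number of cliques covering a graph and the size of a k-plex that can be found in it.

The proof constructs a test with d + 1 free bits, soundness $2^{1-2^d}$ and proof length $2^{2^d\operatorname{polylog}s}$. The test has d levels, which the analysis removes one at a time (Sec. 4). The difficulty is that removing a level may expose the randomness on which the lower levels rely. Our main new ingredient is a gadget that exposes only one random point of each lower-level curve and stays sound after such exposures (Sec. 3). As a result, the costs of the levels add rather than multiply. Sec. 5 turns the test into a graph.

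Several ingredients are borrowed. The query pattern is the hypergraph test of Samorodnitsky and Trevisan [2009], whose predicate was also used by Chan [2016]. Hadamard codes folded over nearly satisfiable linear equations come from Khot [2001], and Fourier decoding follows Håstad [2001]. The induction resembles the degree lowering of Peluse [2019]. Further sources are named where they are used.

### 2.1 Computational Complexity

**Theorem 1** *There is an absolute constant C for which the following holds with $\Lambda=(\log\log n)^C$. Assume (H). Let $\kappa=\kappa(n)$ be an integer, computable in time polynomial in n, with $\log^2n\le\kappa\le2^{\sqrt{\log n}}$ for large n. Then no randomized polynomial-time algorithm distinguishes the following two cases:*

*(a) V can be partitioned into at most κ cliques;*

*(b) $\omega_k(G)\le k\,n^{\Lambda/(\Lambda+\log\kappa)}$ for every k ≥ 1.*

PROOF. See Sec. 5.

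**Corollary 1** *Assume (H), and put $D=2^{\sqrt{\log n}(\log\log n)^{C+1}}$. For each fixed k, no randomized polynomial-time algorithm approximates the maximum k-plex within n/D. For every polynomial-time computable k = k(n), none does so within n/(kD). Both statements also hold for partitioning V into the fewest k-plexes.*

PROOF. Take $\kappa=\lfloor2^{\sqrt{\log n}}\rfloor$. In case (a), $\omega_k\ge n/\kappa$ and κ parts suffice. In case (b), $\omega_k\le k2^{\Lambda\sqrt{\log n}}$, and at least $n/\omega_k$ parts are needed. Both gaps are at least $n/(k2^{(\Lambda+1)\sqrt{\log n}})$, which exceeds the stated ratios for large n. □

**Corollary 2** *Assume (H). No randomized polynomial-time algorithm distinguishes $\lceil\log^2n\rceil$-colorable graphs from graphs with independence number at most $n^{1-1/(\log\log n)^C}$.*

PROOF. Take $\kappa=\lceil\log^2n\rceil$ and k = 1, and complement the graph. □

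## 3 The Surface Gadget

Fix a 3-CNF formula Φ on s variables, with s sufficiently large. Put
$$\lambda=\lceil\log s\rceil,\qquad t=2\lambda^4 .$$
Let $\mathbb F$ be a field of characteristic 2 and order q, where $\lambda^{10}\le q<2\lambda^{10}$, and let $\operatorname{Tr}:\mathbb F\to\mathbb F_2$ be its trace. The symbols $c_0,c_1,\dots$ denote positive absolute constants, and o(1) refers to $s\to\infty$.

### 3.1 Linear Checks on Polynomials

We first replace Φ by homogeneous linear equations.

**Lemma 1** *In time $2^{O(\lambda^2)}$ one can construct a binary matrix M, with rows indexed by $\{0,1\}^{m'}$ and columns by $\{0,1\}^m$, where $m,m'=O(\lambda^2)$, such that:*

1. *If Φ is satisfiable, there is a random binary vector w with $w_0=1$ for which each entry of Mw is nonzero with probability at most $s^{-3}$.*
2. *If Φ is unsatisfiable, then for every binary $w\ne0$, at least a $c_0$ fraction of the entries of Mw are nonzero.*

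PROOF. See Appendix A.

Put $\mu=1+m'+m$ and $\Delta=3m+m'+1$. Let $\mathcal P$ be the space of polynomials of degree at most Δ on $\mathbb F^\mu$. A *check* is a system of $O(\lambda^2)$ homogeneous linear equations in the values of a polynomial at $O(\lambda^2)$ points.

**Lemma 2** *There are a point $p_*\in\mathbb F^\mu$ and a distribution on checks, samplable in time $2^{O(\lambda^2)}$, such that:*

1. *If Φ is satisfiable, there is a random $H\in\mathcal P$ with $H(p_*)=1$ that fails each fixed check in the support with probability at most $s^{-3}$.*
2. *If Φ is unsatisfiable, every nonzero $H\in\mathcal P$ fails a random check with probability at least $c_0$.*

PROOF. See Appendix A.

Let W be the dual space of $\mathcal P$. Its dimension is $2^{O(\lambda^2)}$. Evaluation at a point p is a vector $e_p\in W$, and each equation of a check is also a vector of W. For a map Γ into $\mathbb F^\mu$, let $\langle\Gamma\rangle$ be the span of the vectors $e_p$ with p in its image.

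Every linear functional A on a subspace of W extends to W, so it is induced by a polynomial in $\mathcal P$. We write A(p) for $A(e_p)$.

### 3.2 Hiding a Curve in a Surface

A *curve* is a polynomial map $\gamma:\mathbb F\to\mathbb F^\mu$ of degree at most 2t + 1. A *sample* of γ is a pair $(\theta,\gamma(\theta))$ with θ uniform in $\mathbb F$.

Given at most $\lambda^4$ curves, called *parents*, a *gadget* is drawn as follows. Passing a low-degree map through prescribed query points is a device from Arora et al. [1998].

1. Draw one sample of each parent, a check, and a uniform point $p\in\mathbb F^\mu$. Form a list $p_1,\dots,p_t$ with $p_1=p_2=p$, followed by $p_*$, the sampled points and the points of the check. Pad the list with $p_*$.
2. Draw a uniform polynomial map $\Gamma_1:\mathbb F\to\mathbb F^\mu$ of degree at most t. The *surface* is $\Gamma(a,b)=\Gamma_0(a)+b\Gamma_1(a)$, where the curve $\Gamma_0$ is chosen in one of two ways, each with probability 1/2.
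   - *Free case.* $\Gamma_0$ is uniform, and the check is discarded.
   - *Pinned case.* Draw uniformly distinct $a_1,\dots,a_t\in\mathbb F$, and independent uniform $b_1,\dots,b_t\in\mathbb F$. Then $\Gamma_0$ is uniform subject to $\Gamma(a_i,b_i)=p_i$ for all i. The check is retained.
3. Draw a uniform polynomial $\eta:\mathbb F\to\mathbb F$ of degree at most t + 1. The gadget's curve is $\gamma(a)=\Gamma(a,\eta(a))$.

The *surface data* are Γ and the retained check, if there is one.

Let L be the span of $e_{p_*}$ and the spaces $\langle\gamma'\rangle$ of all parents γ′. In the *gadget game*, the parents are fixed and two provers receive the same list Z of t independent samples of γ.

- The first prover also receives the surface data, and answers with a linear functional A on $\langle\Gamma\rangle+L$.
- The second also receives γ, and answers with a linear functional B on $\langle\gamma\rangle+L$.

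They win if B is the restriction of A, the functional A satisfies any retained check, and A is nonzero on L. This is a *projection game*: each answer of the first prover admits at most one winning answer of the second.

We need the following consequence of the line test theorem [Friedl and Sudan, 1995, Theorem 7]. Suppose that q/Δ exceeds a suitable absolute constant. Let $\sigma:\mathbb F^\mu\to\mathbb F$, and let ρ be the average, over uniform $x,h\in\mathbb F^\mu$, of the relative distance of $b\mapsto\sigma(x+bh)$ from the polynomials of degree at most Δ. Then σ is within relative distance 10ρ of $\mathcal P$.

**Lemma 3** *If Φ is unsatisfiable, then for every choice of parents the gadget game has value at most $1-c_1$.*

PROOF. Fix deterministic strategies that lose with probability ε. Say that an event holds *usually* if it fails with probability $O(\varepsilon)+o(1)$, with absolute implied constants. The provers usually win in each of the two cases. Let $\theta_1,\dots,\theta_t$ be the parameters in Z. Since $t^2/q=o(1)$, we may disregard coincidences among O(t) random parameters. We use two facts.

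**(F1)** *In the free case, γ and $\Gamma_1$ are independent and uniform. In the pinned case, up to total variation distance o(1), γ is uniform and independent of step 1 and the $a_i$.*

The first assertion holds because $\Gamma_0$ is uniform. For the second, fix step 1, η and all $(a_i,b_i)$. Except with probability t/q, we have $\eta(a_i)\ne b_i$ for every i. Then the values
$$\gamma(a_i)=p_i+(\eta(a_i)-b_i)\Gamma_1(a_i)$$
are independent and uniform. Given $\Gamma_1$, the curve γ is uniform among the curves with these values.

**(F2)** *Given steps 1 and 2 and the list Z, the value η(a) is uniform for each $a\notin\{\theta_1,\dots,\theta_t\}$.*

Indeed, Z depends on η only through the t values $\eta(\theta_i)$.

*A table of point values.* Consider the free case, with an independent uniform $a\in\mathbb F$. Replace η(x) by $\eta(x)+(x-a)\prod_i(x-\theta_i)$. This preserves the distribution of the game, as well as Γ and Z. The new curve is
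$$\tilde\gamma(x)=\gamma(x)+(x-a)\prod_i(x-\theta_i)\,\Gamma_1(x).$$
By (F1), the curves γ and $\tilde\gamma$ are independent and identically distributed given $(Z,a,\gamma(a))$. The second prover's answers for them usually agree at γ(a), since both usually agree with A.

Let $\sigma_{Z,a}(z)$ be the most likely value of B(z) given Z, a and γ(a) = z. The largest atom of a distribution is at least its collision probability. Hence usually
$$A(\gamma(a))=B(\gamma(a))=\sigma_{Z,a}(\gamma(a)).$$

*The table is close to a polynomial.* By (F2), the functions A and $\sigma_{Z,a}$ disagree on an expected $O(\varepsilon)+o(1)$ fraction of the line $b\mapsto\Gamma(a,b)$. Up to a shift of b, this line is $b\mapsto\gamma(a)+b\Gamma_1(a)$, which is uniform given (Z,a). The line test therefore gives polynomials $H_{Z,a}\in\mathcal P$ such that usually
$$B(\gamma(a))=H_{Z,a}(\gamma(a)).\tag{2}$$

*The polynomial does not depend on a.* From now on, consider the pinned case. Statement (2) involves only $(\gamma,Z,a)$. By (F1), it usually holds here too, for $a=a_1$, for $a=a_2$, and for an independent uniform a.

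For i = 1, 2, the functions A and $H_{Z,a_i}$ thus usually agree at $\Gamma(a_i,\eta(a_i))$. By (F2) and $\Delta/q=o(1)$, they usually agree on the whole line $b\mapsto\Gamma(a_i,b)$. Both lines contain p, so usually $H_{Z,a_1}(p)=H_{Z,a_2}(p)$.

By (F1), p is uniform and independent of $(Z,a_1,a_2)$, up to o(1). The Schwartz–Zippel lemma now shows that usually $H_{Z,a_1}=H_{Z,a_2}$. Up to o(1), the parameters $a_1,a_2$ are uniform and independent of each other and of Z. Consequently there are polynomials $H_Z$ such that usually $H_{Z,a}=H_Z$ for uniform a.

By (2), A and $H_Z$ usually agree at $\Gamma(a,\eta(a))$. By (F2), the pair $(a,\eta(a))$ is within o(1) of uniform on $\mathbb F^2$, given the first prover's question. Both $A\circ\Gamma$ and $H_Z\circ\Gamma$ have degree at most $(2t+1)\Delta=o(q)$. So the event
$$\mathcal E:\quad\text{the provers win and }A\circ\Gamma=H_Z\circ\Gamma$$
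usually holds.

*Conclusion.* If $\mathcal E$ holds and $H_Z\ne0$, then $H_Z$ satisfies the check. By (F1) and Lemma 2, this has probability at most $1-c_0+o(1)$.

If $\mathcal E$ holds and $H_Z=0$, then B vanishes at $p_*$ and at the sampled point of every parent, but is nonzero on L. It is therefore nonzero on some parent, and we consider the first such parent. By (F1), B is independent of the parent samples, up to o(1). A nonzero polynomial of degree o(q) vanishes at a uniform parameter with probability o(1), so this case has probability o(1).

Thus $1-O(\varepsilon)-o(1)\le1-c_0+o(1)$, which bounds ε below by a positive constant. □

## 4 The Cube Test

Fix $1\le d\le\log s$ and put $K=2^d$.

### 4.1 Stacking Gadgets

For $0\le j\le d$, a *j-system* consists of (j + 1)K independent *blocks*. Each block has $\lambda^3$ gadgets at each level $i=1,\dots,j$. Given the lower levels, the gadgets of a level are drawn independently. Their parents are all curves at lower levels of the same block.

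Let $S_0$ be the span of $e_{p_*}$. Summing over the gadgets of level i in all blocks, put
$$S_i=S_{i-1}+\sum\langle\gamma\rangle,\qquad U_i=S_{i-1}+\sum\langle\Gamma\rangle .$$
Let $R_i$ be the span of the equations in the retained checks of level i. Both $S_i$ and $R_i$ lie in $U_i$.

The system also includes independent uniform vectors $h_i\in U_i$, and a list Z of $(d-j)\lambda^3$ fresh samples of each of its curves.

**Definition 2** *A family of random functions $f_v:W\to[-1,1]$, indexed by $v\in\{0,1\}^j$, is admissible if:*

1. *$f_v$ is determined by Z and the surface data of the levels i with $v_i=1$;*
2. *$f_v$ is invariant under translation by $R_i$ whenever $v_i=1$;*
3. *for some fixed index $v^*$, the function $f_{v^*}$ always has mean zero on every coset of $S_0$.*

Define
$$\epsilon_j=\sup\ \mathbb E\left[\Big(\mathbb E_{y\in S_j}\prod_{v\in\{0,1\}^j}f_v\big(y+\textstyle\sum_iv_ih_i\big)\Big)^2\right],$$
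where the supremum is over admissible families and the outer expectation is over the j-system.

We use the following form of parallel repetition. If N projection games, not necessarily identical, each have value at most $1-c$, then their product has value at most $\exp(-c^2N/16)$. This follows by iterating Theorem 1.8 of Dinur and Steurer [2014] and applying their inequality (1.1).

**Lemma 4** *If Φ is unsatisfiable, then $\epsilon_d\le2^{-2K}$.*

PROOF. Condition 3 gives $\epsilon_0=0$. We show that, for $1\le j\le d$,
$$\epsilon_j\le2^{(d+1)K}\big(e^{-c_2K\lambda^3}+\epsilon_{j-1}\big).\tag{3}$$
Since $d\le\lambda$, this gives $\epsilon_d\le d\,2^{d(d+1)K}e^{-c_2K\lambda^3}\le2^{-2K}$ for large s.

Fix an admissible family. For $a\in\{0,1\}$, let
$$g_a(x)=\prod_{v:\,v_j=a}f_v\Big(x+\sum_{i<j}v_ih_i\Big).$$
Expand $g_0$ on $S_j$ and $g_1$ on $U_j$ in the characters $x\mapsto(-1)^{\operatorname{Tr}\alpha(x)}$, where α is an $\mathbb F$-linear functional. Parseval's identity gives
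$$\mathbb E_{h_j}\big(\mathbb E_{y\in S_j}g_0(y)g_1(y+h_j)\big)^2=\sum_{\alpha\in U_j^*}\hat g_1(\alpha)^2\,\hat g_0(\alpha|_{S_j})^2.\tag{4}$$
The squared coefficients of each $g_a$ sum to at most 1. By condition 2, only functionals vanishing on $R_j$ contribute to (4).

Call a block *active* for α if α is nonzero on the span of $e_{p_*}$ and that block's curves below level j. For every α there is a set I of exactly K blocks such that either all blocks in I are active, or no block outside I is active. There are at most $2^{(d+1)K}$ choices of I. We fix I and bound the expected contribution of each kind to (4).

*Case I: all blocks in I are active.* Condition on all data below level j, including the vectors $h_i$ and the samples. Condition also on the level-j gadgets outside I and the samples of their curves. The $K\lambda^3$ level-j gadgets in I now define independent gadget games. Each game supplies t samples, which is at least as many as Z requires.

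By condition 1, the first prover can compute $U_j$ and $g_1$ from its questions, and the second can compute $S_j$ and $g_0$. Let them choose α and β with probabilities $\hat g_1(\alpha)^2$ and $\hat g_0(\beta)^2$, and answer each game with the appropriate restrictions. With any leftover probability they answer arbitrarily.

They win every game whenever $\beta=\alpha|_{S_j}$ and all blocks in I are active. By Lemma 3 and parallel repetition, the expected contribution is at most $e^{-c_2K\lambda^3}$.

*Case II: no block outside I is active.* The levels below j in the jK blocks outside I form the gadgets of a (j − 1)-system, which we call the *subsystem*. Let S′ be the span of $e_{p_*}$ and its curves. Every α under consideration vanishes on S′.

Put $a=v_j^*$. In (4), bound the total squared Fourier weight of $g_{1-a}$ by 1. The contribution is then at most
$$\sum_{\beta:\ \beta|_{S'}=0}\hat g_a(\beta)^2=\mathbb E_w\big(\mathbb E_{y\in S'}g_a(w+y)\big)^2,\tag{5}$$
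where w is uniform in $S_j$ if a = 0, and in $U_j$ if a = 1.

Only the coset $w+S'$ matters. We may therefore draw w uniformly from the span of the lower-level curves in I together with all level-j curves (if a = 0) or all level-j surfaces (if a = 1).

For i < j, write $h_i=h_i'+h_i''$. Here $h_i'$ and $h_i''$ are independent and uniform in the spaces $U_i$ formed from the blocks outside I and inside I, respectively. The $h_i'$ serve as the vectors of the subsystem.

Call the following data *external*: all data of the blocks in I, all level-j gadgets and the samples of their curves, the $h_i''$, and w. The external data depend on the subsystem only through the parent samples drawn by the level-j gadgets. There are $\lambda^3$ of these for each curve of the subsystem, and their parameters are independent and uniform. Together with the samples already in Z, they form a list Z′ with $(d-j+1)\lambda^3$ samples per curve. This is exactly the list that a (j − 1)-system includes.

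We can thus generate the external data from Z′ and independent coins. Fix those coins, and define
$$f'_v(x)=f_{(v,a)}\Big(x+w+\sum_{i<j}v_ih_i''\Big),\qquad v\in\{0,1\}^{j-1}.$$
This family satisfies condition 1 for the subsystem with the list Z′. Conditions 2 and 3 are preserved by translation. The expectation of (5) is therefore at most $\epsilon_{j-1}$.

Adding the two cases over all I proves (3). □

### 4.2 Queries

Fix $1\le T\le K$ and put $g=(d+1)T+1$. A *test* consists of a d-system, a uniform $y\in S_d$, and independent uniform *masks* $u_0,\dots,u_d\in\mathbb F_2^g$. Its K *queries* are the following affine subspaces of $W\times\mathbb F_2^g$, viewed over $\mathbb F_2$:
$$Q_v=\Big(y+\sum_iv_ih_i+\sum_{i:\,v_i=1}R_i\Big)\times\Big\{u_0+\sum_iv_iu_i\Big\},\qquad v\in\{0,1\}^d.$$

Choose $\zeta\in\mathbb F$ with $\operatorname{Tr}\zeta=1$, and put $\iota=(\zeta e_{p_*},0)$. A set X of affine subspaces is *consistent* if no $Q\in X$ has $Q+\iota\in X$.

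**Lemma 5** *The number P of possible queries is at most $2^{K\lambda^{O(1)}}$. If Φ is unsatisfiable and X is consistent, then all queries of a random test lie in X with probability at most $2^{1-K}$.*

PROOF. A test has $d(d+1)K\lambda^3$ gadgets, each described by $\lambda^{O(1)}$ bits. The restriction of a polynomial in $\mathcal P$ to a surface is bivariate of degree at most $(2t+1)\Delta$, so $\dim\langle\Gamma\rangle\le\lambda^{O(1)}$. Given the gadgets, y and the $h_i$ are therefore described by $K\lambda^{O(1)}$ bits, as are the masks. This proves the first claim.

For the second, set π(Q) = 1 if $Q\in X$, π(Q) = −1 if $Q+\iota\in X$, and π(Q) = 0 otherwise. Then $\pi(Q+\iota)=-\pi(Q)$. The probability in question is at most
$$\mathbb E\prod_v\frac{1+\pi(Q_v)}2=2^{-K}\sum_{J\subseteq\{0,1\}^d}\mathbb E\prod_{v\in J}\pi(Q_v).$$

Fix the masks and a nonempty J. Put $f_v=1$ for $v\notin J$, and for $v\in J$ put
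$$f_v(x)=\pi\Big(\big(x+\textstyle\sum_{i:\,v_i=1}R_i\big)\times\{u_0+\sum_iv_iu_i\}\Big).$$
These last functions change sign under translation by $\zeta e_{p_*}\in S_0$, so the family is admissible. By Lemma 4 and the Cauchy–Schwarz inequality, the expectation for J is at most $2^{-K}$. The expectation for the empty set is 1, and the claim follows. □

## 5 The Reduction

We use the consistency graph of Feige et al. [1996] and the random sampling of Berman and Schnitger [1992] and Zuckerman [1996]. Randomizing the honest proof to obtain a cover by cliques is an idea of Feige and Kilian [1998].

**Theorem 2** *There are an absolute constant c ≥ 1 and a randomized algorithm with the following property. Given Φ, with s sufficiently large, and integers $n\ge2$, $1\le d\le\log s$ and $1\le T\le K=2^d$, it runs in expected time $\operatorname{poly}(n,2^{\lambda^2})$ and outputs an n-vertex graph G such that:*

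1. *If Φ is satisfiable, V can be partitioned into at most $2(2K)^T(1+\ln n)$ cliques.*
2. *If Φ is unsatisfiable, then with probability at least 0.9,*
$$\omega(G)\le\max\big\{2^{K\lambda^c},\ 12n\,2^{-T(K-1)}\big\}.$$

PROOF. Draw the n vertices independently. Each consists of T independent tests, conditioned on their (d + 1)T masks being linearly independent. This event has probability at least 1/2. Join two vertices if the union of their query sets is consistent. Linear algebra decides this within the stated time.

Suppose Φ is satisfiable. Draw H as in Lemma 2 and an independent uniform $\xi\in\mathbb F_2^g$. Define the $\mathbb F_2$-linear function
$$\psi(x,u)=\operatorname{Tr}(x(H))+\xi\cdot u.$$
Since ψ(ι) = 1, the vertices on all of whose queries ψ vanishes form a clique.

A fixed vertex involves at most $Td(d+1)K\lambda^3\le s^3/2$ checks. With probability at least 1/2, H satisfies all of them, and then ψ vanishes on all the spaces $R_i\times\{0\}$ of that vertex. Given such an H, the independence of the masks shows that ψ vanishes on all the vectors $(y,u_0)$ and $(h_i,u_i)$ with probability $(2K)^{-T}$.

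Each vertex thus lies in the random clique with probability at least $1/(2(2K)^T)$. By a union bound, $\lceil2(2K)^T\ln n\rceil$ independent such cliques cover V with positive probability. This proves part 1.

Suppose Φ is unsatisfiable. For a fixed consistent set X of queries, let $Y_X$ count the vertices whose queries all lie in X. By Lemma 5, $Y_X$ is binomial with mean at most $\nu=2n\,2^{-T(K-1)}$. The Chernoff bound gives
$$\Pr\big[Y_X\ge6\max\{P,\nu\}\big]\le2^{-6P}.$$
There are at most $2^P$ sets X, so with probability at least 0.9 none of these events occurs. The queries of any clique with at least two vertices form a consistent set. Hence $\omega(G)\le6\max\{P,\nu\}$, which proves part 2. □

PROOF OF THEOREM 1. Take δ from (H); we may assume it is rational and less than 1. Given Φ, set
$$n=2^{\lceil s^{\delta/2}\rceil},\qquad \ell=\log\log n,\qquad T=\Big\lfloor\frac{\log\kappa}{2\ell}\Big\rfloor,\qquad\Lambda_1=3\lambda^c .$$
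Let K be the least power of two with $K\ge5+\log n/(\Lambda_1+T)$. For large s we have
$$1\le T\le\sqrt{\log n}\le K\le\frac{3\log n}{\Lambda_1+T}\le s,$$
so Theorem 2 applies.

If Φ is satisfiable, the number of cliques is at most
$$2(2K)^T(1+\ln n)\le(\log n)^{T+1}\le(\log n)^{2T}\le\kappa.$$

If Φ is unsatisfiable, then with probability at least 0.9,
$$\log\omega(G)\le\max\{K\lambda^c,\ \log n-T(K-5)\}\le\frac{\Lambda_1}{\Lambda_1+T}\log n.$$
Put C = c + 2. Since $\lambda=O_\delta(\ell)$, we have $\Lambda\ge4\ell\Lambda_1$ for large s. Also $T\ge\log\kappa/(4\ell)$. Therefore
$$\frac{\Lambda_1}{\Lambda_1+T}\le\frac{\Lambda}{\Lambda+\log\kappa},$$
and (1) gives case (b).

A polynomial-time distinguisher would thus decide 3SAT with bounded error in time $2^{O(s^{\delta/2})}$, contradicting (H). □

**Remark.** Theorem 2 also improves on Khot and Ponnuswami under their own assumption. Take $\log n=\lambda^a$ for a large constant a, and let K = T be the least power of two exceeding $1+\sqrt{\log n}$. The reduction then takes quasi-polynomial time, and the gap is $n/2^{(\log n)^{1/2+O(1/a)}}$.

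## 6 Conclusion & Future Work

Under (H), the maximum k-plex problem is hard to approximate within $n/2^{\sqrt{\log n}(\log\log n)^{O(1)}}$ for every fixed k, and so are k-plex partitioning and coloring. We have not optimized the power of log log n. Our argument does not decide whether that factor can be removed, or whether the same ratio is hard assuming only that NP has no randomized quasi-polynomial algorithms. A deterministic version of the reduction would also be of interest.

## References

N. Alon, O. Goldreich, J. Håstad, and R. Peralta. Simple constructions of almost k-wise independent random variables. *Random Structures & Algorithms*, 3, 1992.

S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *Journal of the ACM*, 45, 1998.

B. Balasundaram, S. Butenko, and I. V. Hicks. Clique relaxations in social network analysis: The maximum k-plex problem. *Operations Research*, 59, 2011.

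B. Barak, P. Gopalan, J. Håstad, R. Meka, P. Raghavendra, and D. Steurer. Making the long code shorter. In *FOCS*, 2012.

P. Berman and G. Schnitger. On the complexity of approximating the independent set problem. *Information and Computation*, 96, 1992.

A. Bhattacharyya, S. Kopparty, G. Schoenebeck, M. Sudan, and D. Zuckerman. Optimal testing of Reed–Muller codes. In *FOCS*, 2010. arXiv:0910.0641.

S. O. Chan. Approximation resistance from pairwise-independent subgroups. *Journal of the ACM*, 63, 2016.

I. Dinur and V. Guruswami. PCPs via low-degree long code and hardness for constrained hypergraph coloring. In *FOCS*, 2013.

I. Dinur and D. Steurer. Analytical approach to parallel repetition. In *STOC*, 2014. Numbering as in arXiv:1305.1979.

L. Engebretsen and J. Holmerin. Towards optimal lower bounds for clique and chromatic number. *Theoretical Computer Science*, 299, 2003.

U. Feige. Randomized graph products, chromatic numbers, and the Lovász ϑ-function. *Combinatorica*, 17, 1997.

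U. Feige, S. Goldwasser, L. Lovász, S. Safra, and M. Szegedy. Interactive proofs and the hardness of approximating cliques. *Journal of the ACM*, 43, 1996.

U. Feige and J. Kilian. Zero knowledge and the chromatic number. *Journal of Computer and System Sciences*, 57, 1998.

K. Friedl and M. Sudan. Some improvements to total degree tests. In *ISTCS*, 1995. arXiv:1307.3975.

J. Håstad. Clique is hard to approximate within $n^{1-\epsilon}$. *Acta Mathematica*, 182, 1999.

J. Håstad. Some optimal inapproximability results. *Journal of the ACM*, 48, 2001.

S. Khot. Improved inapproximability results for MaxClique, chromatic number and approximate graph coloring. In *FOCS*, 2001.

S. Khot and A. K. Ponnuswami. Better inapproximability results for MaxClique, chromatic number and Min-3Lin-Deletion. In *ICALP*, 2006.

S. Khot and R. Saket. Hardness of coloring 2-colorable 12-uniform hypergraphs with $2^{(\log n)^{\Omega(1)}}$ colors. In *FOCS*, 2014.

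C. Lund, L. Fortnow, H. Karloff, and N. Nisan. Algebraic methods for interactive proof systems. *Journal of the ACM*, 39, 1992.

OpenAI. Hardness of finding large independent sets in three-colorable graphs. Preprint, github.com/openai/math, 2026.

S. Peluse. On the polynomial Szemerédi theorem in finite fields. *Duke Mathematical Journal*, 168, 2019.

A. Samorodnitsky and L. Trevisan. Gowers uniformity, influence of variables, and PCPs. *SIAM Journal on Computing*, 39, 2009.

S. B. Seidman and B. L. Foster. A graph theoretic generalization of the clique concept. *Journal of Mathematical Sociology*, 6, 1978.

D. Zuckerman. On unapproximable versions of NP-complete problems. *SIAM Journal on Computing*, 25, 1996.

D. Zuckerman. Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. *Theory of Computing*, 3, 2007.

## Appendix A: Proofs

The proof of Lemma 1 uses products of affine forms as noise, as in Barak et al. [2012] and Dinur and Guruswami [2013]. It also isolates one assignment in a superposition, as in Khot and Saket [2014]. We need two published results.

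- **Reed–Muller testing** [Bhattacharyya et al., 2010, Theorem 1]. Suppose $f:\mathbb F_2^N\to\mathbb F_2$ has relative distance ρ from the polynomials of degree at most b < N. Then its sum over a uniform affine subspace of dimension b + 1 is nonzero with probability at least $\min\{2^b\rho,c_3\}$.
- **Small-bias sets** [Alon et al., 1992]. In time $(N/\beta)^{O(1)}$ one can construct a multiset in $\mathbb F_2^N$, of size a power of two, on which every nontrivial character has mean at most β in absolute value. Such a multiset is called β-biased.

PROOF OF LEMMA 1. Put $r=3\lambda$. Add 2r new variables that occur in no clause, giving $N=s+2r$ variables. Let $\mathcal Q$ be the space of functions $\mathbb F_2^N\to\mathbb F_2$ of degree at most r. Identify it, by monomial coefficients, with a coordinate subspace of $\mathbb F_2^{2^m}$, where $m=O(\lambda^2)$ and coordinate 0 represents the constant monomial.

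Each clause has a polynomial φ of degree at most 3 that vanishes exactly when the clause is satisfied. Let $\mathcal I$ be spanned by the unused coordinate vectors and all products φf with $\deg f\le r-3$.

Draw r independent affine forms $l_i=l_i'+l_i''$. Here $l_i'$ is a linear form in the old variables, taken from a $2^{-r}$-biased multiset, and $l_i''$ is a uniform affine form in the new variables. Put $e=\prod_il_i$ if the linear parts of the $l_i''$ are independent, and e = 0 otherwise. Independently, draw e′ from a 1/2-biased multiset in $\mathcal I$. The rows of M are the vectors e + e′, one for each outcome. Their number is $2^{m'}$ with $m'=O(\lambda^2)$.

Suppose Φ is satisfiable. Extend a satisfying assignment by uniform values of the new variables. Let w list the values of the monomials, with zeros in the unused coordinates. Then $w_0=1$ and w is orthogonal to $\mathcal I$. Each fixed e has value 1 with probability at most $2^{-r}\le s^{-3}$, which proves part 1.

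Suppose Φ is unsatisfiable and $w\ne0$. If w is not orthogonal to $\mathcal I$, the choice of e′ makes at least a quarter of the entries of Mw nonzero.

Otherwise, w defines a nonzero functional on $\mathcal Q$. Write it as $f\mapsto\sum_{x\in Y}f(x)$, with $Y\subseteq\mathbb F_2^N$ as small as possible. We claim that $|Y|\ge2^{r-2}$. If not, repeatedly split Y along a nonconstant coordinate and keep the smaller part. This gives a product f of at most r − 3 literals that is nonzero at exactly one $x\in Y$. Orthogonality to φf then gives φ(x) = 0 for every clause, a contradiction.

Adding a polynomial of degree at most N − r − 1 to the indicator of Y does not change the functional, because every polynomial of degree less than N sums to zero over $\mathbb F_2^N$. By minimality, the indicator has relative distance at least $2^{r-2-N}$ from these polynomials. Its sum over a uniform affine subspace of codimension r is therefore nonzero with probability at least $c_4=\min\{1/8,c_3\}$.

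For fully uniform affine forms, $\prod_il_i$ is the indicator of such a subspace, except with probability at most $2^{-r}$. The value of the functional on this product is affine in each $l_i'$. Replacing the $l_i'$ one at a time by biased forms thus changes the probability by at most $r2^{-r}$. Setting e = 0 in the dependent case costs at most another $2^{-r}$.

So at least a fraction $c_4-(r+2)2^{-r}$ of the entries of Mw are nonzero. Part 2 follows with $c_0=c_4/2$. □

PROOF OF LEMMA 2. We use the sum-check identities of Lund et al. [1992]. Write the variables as $(z,y,x)\in\mathbb F\times\mathbb F^{m'}\times\mathbb F^m$, and let $\hat M(y,x)$ be the multilinear extension of M. Fix distinct $z_0,\dots,z_{m+1}\in\mathbb F$, with Lagrange polynomials $L_0,\dots,L_{m+1}$. Write $H_i(y,x)=H(z_i,y,x)$, and let $x^{i,b}$ be x with its i-th coordinate replaced by b. Consider the following identities, where i ranges from 1 to m:
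$$\begin{aligned}
H(z,y,x)&=\textstyle\sum_{j=0}^{m+1}L_j(z)H_j(y,x),\\
H_{m+1}(y,x)&=H_{m+1}(0,x),\\
H_{m+1}(y,x)&=(1+x_i)H_{m+1}(y,x^{i,0})+x_iH_{m+1}(y,x^{i,1}),\\
H_m(y,x)&=\hat M(y,x)H_{m+1}(y,x),\\
H_{i-1}(y,x)&=H_i(y,x^{i,0})+H_i(y,x^{i,1}).
\end{aligned}$$

They force $H_{m+1}$ to be the multilinear extension of a vector $w\in\mathbb F^{2^m}$, and they determine H linearly from w. Conversely, every w gives a solution $H^w$ of degree at most Δ. This solution satisfies $H^w_0(y,0)=(Mw)_y$ for Boolean y. For $p_*=(z_{m+1},0,0)$ it satisfies $H^w(p_*)=w_0$.

A random check imposes all the identities at one uniform point, together with the equation $H_0(y',0)=0$ for a uniform $y'\in\{0,1\}^{m'}$. It involves O(m) equations and points. Part 1 follows from Lemma 1 by taking $H=H^w$.

For part 2, let $H\ne0$. Each identity has degree at most 2Δ. If one of them fails as a polynomial identity, the check therefore fails with probability at least $1-2\Delta/q\ge c_0$. Otherwise $H=H^w$ for some $w\ne0$. Expand w in a basis of $\mathbb F$ over $\mathbb F_2$. Some component is a nonzero binary vector, so by Lemma 1 at least a $c_0$ fraction of the entries of Mw are nonzero. □
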